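\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\dx{\,\mathrm{d}}
\newcommand\W{\mathsf{W}}
\newcommand\TV{\mathrm{TV}}
\newcommand\dist{\operatorname{dist}}

\title{How Robust are Conditional Generative Models?\\ The Sharp Radius of Pointwise Guarantees for Bayesian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional generative models are trained to match a Bayesian posterior on average over the observations. Altekr\"uger, Hagemann and Steidl proved that a Lipschitz generator with loss $\varepsilon$ has error $O(\varepsilon^{1/(n+1)})$ at a single observation in $\R^n$. This bound needs a loss that is exponentially small in $n$. We determine what can be guaranteed at larger losses, for Gaussian noise of level $\sigma$. In an explicit range of parameters, an $L$-Lipschitz generator is accurate on the whole ball of radius $(1-o(1))R$ around a typical observation, where
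\[
R=\frac{\sigma}{\sqrt n}\,\log\frac{\sqrt n}{\min\{1,\varepsilon(1+\sigma L)\}} .
\]
This holds for every prior and every forward operator. Conversely, we construct linear inverse problems in which a perturbation of size $(1+o(1))R$ makes the error maximal, and does so without lowering the evidence. Thus the radius is sharp including its leading constant, and training accuracy improves it only logarithmically.
\end{abstract}

\section{Introduction}

Conditional generative models are widely used to sample from the posterior $P_{X|Y=y}$ of an inverse problem
\begin{equation}\label{eq:model}
Y=f(X)+\sigma\Xi,\qquad \Xi\sim\mathcal N(0,I_n).
\end{equation}
One reason to learn the posterior is its stability in the observation. This has been established in many metrics \citep{stuart,latz,sprungk,garbuno}, with constants that depend on the prior, the forward operator and the evidence. On the other hand, \citet{gloeckler} found that barely visible perturbations of $y$ can ruin a learned posterior.

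A generator $G$ with latent distribution $P_Z$ is trained on an average such as
\[
\E_{y\sim P_Y}\big[W_1\big(P_{X|Y=y},G(y,\cdot)_\#P_Z\big)\big]\le\varepsilon .
\]
\citet[Theorem 5]{ahs} showed that if $G$ is $L$-Lipschitz in $y$, then the error at a single observation $\tilde y$ is at most $C\varepsilon^{1/(n+1)}$. Here $C$ depends on $L$, on the evidence $p_Y(\tilde y)$ and on the Lipschitz constant of the posterior. They deduced a bound for adversarial attacks and asked about tightness. In high dimensions, $\varepsilon^{1/(n+1)}$ is close to one for every realistic loss. Markov's inequality still gives a small error at most observations, but it says nothing about their neighbours.

In this paper, we ask how far from a typical observation the pointwise guarantee extends. The answer is
\begin{equation}\label{eq:R}
R=\frac{\sigma H}{\sqrt n},\qquad H=\log\frac{\sqrt n}{\min\{1,\varepsilon(1+\sigma L)\}} .
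\end{equation}
More precisely, fix $\kappa\in(0,1)$, let $n\to\infty$ and $\varepsilon\to0$, and suppose that $H\le n^{1/5}$ and $LR\le n^{-\kappa}$. We measure errors in the Wasserstein distance with cost truncated at one.
\begin{itemize}
\item For every prior, forward operator and generator as above, the largest error within distance $(1-\kappa)R$ of a typical observation tends to zero (Theorem~\ref{thm:upper}). No stability of the posterior is assumed.
\item There are a linear inverse problem and a generator as above for which the largest error within distance $(1+\kappa)R$ of a typical observation tends to one (Theorem~\ref{thm:lower}). The failure occurs at a point whose evidence is at least that of the original observation.
\end{itemize}
For instance, $\varepsilon=n^{-a}$ and $\sigma L=n^b$ with $a>0$ and $0\le b<\frac12$ give
\[
R=\Big(\frac12+\max\{a-b,0\}\Big)\frac{\sigma\log n}{\sqrt n}.
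\]
Along the way, we find the exact radius within which every posterior is stable in total variation. It is $\sigma\log n/(2\sqrt n)$ at a given noise level, and twice as large at most noise levels (Theorem~\ref{thm:post} and Corollary~\ref{cor:post}).

The closest work on exact posteriors is the preprint \citet{dfree}. It bounds the posterior covariance of an arbitrary prior with the sharp exponent $3/2$ in the dimension, uses this to enlarge the radius of stability beyond $\sigma/\sqrt n$, and considers a Gaussian component mixed with atoms. We therefore claim no priority for the order of the radius in Theorem~\ref{thm:post}, or for the use of priors with a diffuse and an atomic part. To our knowledge, the exact constants and the dependence on the loss and on the Lipschitz constant of a generator are new.

Our upper bounds use stochastic localization \citep{eldan} in the form given by \citet{elalaoui}. The idea of finding a good noise level by telescoping the mean squared error comes from these works. Absorbing a shift into Gaussian noise is the mechanism of randomized smoothing \citep{lecuyer,cohen}. Our examples contain a Poisson constellation near the capacity of \citet{poltyrev}, see \citet{anantharam}. A term $\frac12\log n$ also appears in the finite-dimensional analysis of such constellations \citep{ingber}.

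\paragraph{Outline of the paper.}
Section~\ref{sec:upper} proves the guarantee, after three lemmata on perturbed posteriors. Section~\ref{sec:lower} constructs the matching examples. Section~\ref{sec:models} relates the assumptions to common training losses. Appendix~\ref{app:levels} gives one prior that is unstable at a whole interval of noise levels.

\section{Pointwise Robustness in High Dimensions}\label{sec:upper}

Let $X\in\R^m$ have an arbitrary law $P_X$, let $f\colon\R^m\to\R^n$ be measurable, and let $Y$ be given by \eqref{eq:model} with $\Xi$ independent of $X$. We write $U=f(X)$, and $u=f(x)$ inside integrals. The posterior is defined at every $y$ by Bayes' formula. We use the metric
\[
\W(\mu,\nu)=\inf_{\pi}\int\min\{\|x-x'\|,1\}\dx\pi(x,x'),
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. It is jointly convex and satisfies $\W\le\min\{W_1,\TV\}\le1$. It equals $W_1$ for measures on a common set of diameter one. The unit of length in $\R^m$ can be chosen freely.

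Put $Q_y=G(y,\cdot)_\#P_Z$. Our assumptions on the generator are
\begin{equation}\label{eq:A}
\W(Q_y,Q_{y'})\le L\|y-y'\|\quad\text{for all }y,y',\qquad
\E_{y\sim P_Y}\big[\W(P_{X|Y=y},Q_y)^2\big]\le\varepsilon .
\end{equation}
Both hold if every $G(\cdot,z)$ is $L$-Lipschitz and the $W_1$ loss is at most $\varepsilon$.

Throughout, $\kappa\in(0,1)$ is fixed and $n$ is sufficiently large in terms of $\kappa$ only. The constants $c,C>0$ depend at most on $\kappa$, and
\[
\tau=n^{-\kappa/100}.
\]
We need two standard Gaussian estimates:
\begin{align}
&\E\exp\big(\big|\|\Xi\|^2-n\big|/\sqrt n\big)\le C,\label{eq:G1}\\
&\chi^2\big(\mathcal N(0,vI_n)\,\big\|\,\mathcal N(0,I_n)\big)=\big(1-(v-1)^2\big)^{-n/2}-1\le Cn(v-1)^2
\quad\text{if }|v-1|\le n^{-1/2}.\label{eq:G2}
\end{align}

The proofs compare nearby noise levels. Let $(\beta_t)$ be a Brownian motion in $\R^n$ independent of $X$, and let $Y_t=U+\beta_t/t$. This is an observation with noise level $t^{-1/2}$. Its posterior and the posterior mean of $U$ are
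\[
\pi^t_y(\mathrm dx)\propto e^{-t\|y-u\|^2/2}P_X(\mathrm dx),\qquad \bar u_t(y)=\int u\dx\pi_y^t .
\]
The conditional law of $X$ given $(Y_s)_{s\le t}$ is $\pi^t_{Y_t}$. Hence $(Y_t)$ is a Markov process. For $s\le t$, its transition kernel $K_{s,t}(y,\cdot)$ is the law of
\begin{equation}\label{eq:K}
\frac{sy+(t-s)f(x)+\sqrt{t-s}\,\Xi}{t},\qquad x\sim\pi^s_y\text{ independent of }\Xi .
\end{equation}
Bayes' formula, applied with the posterior at $y$ as the prior, shows that for \emph{every} $y$ and $r\le s\le t$,
\begin{equation}\label{eq:mix}
\pi^s_y=\int\pi^t_w\,K_{s,t}(y,\mathrm dw),\qquad K_{r,t}(y,\cdot)=\int K_{s,t}(w,\cdot)\,K_{r,s}(y,\mathrm dw).
\end{equation}

The first lemma says that a typical posterior is thin in the direction of its residual. It is responsible for the sharp constant.

\begin{lemma}[Concentration along the residual]\label{lem:thin}
Let $a(y)=y-\bar u_1(y)$, $h=n^{-3/4}$ and
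\[
\Lambda_y(v)=\log\int e^{\langle v,u-\bar u_1(y)\rangle}\dx\pi^1_y\ \ge0 .
\]
Then $\E\,\Lambda_{Y_1}(h\,a(Y_1))\le C$.
\end{lemma}

\begin{proof}
Write $Y_1=U+\Xi$, so that $a(Y_1)=\E[\Xi|Y_1]$. The function $\Lambda_y$ is convex and vanishes at zero. Therefore
\[
\Lambda_y(v)\le\langle v,\nabla\Lambda_y(v)\rangle=\langle v,\bar u_1(y+v)-\bar u_1(y)\rangle .
\]
With $F(u,z)=\langle z,\bar u_1(u+z)-u\rangle$, Jensen's inequality gives
\[
\E\,\Lambda_{Y_1}(h\,a(Y_1))\le\E\,\Lambda_{Y_1}(h\Xi)\le h\Big(\frac{\E F(U,(1+h)\Xi)}{1+h}-\E F(U,\Xi)\Big).
\]
The variable $F(U,\Xi)=\langle\Xi,\Xi-\E[\Xi|Y_1]\rangle$ has nonnegative mean. Its $L^2$ norm is at most $2(\E\|\Xi\|^4)^{1/2}\le4n$. By the Cauchy--Schwarz inequality and \eqref{eq:G2},
\[
\E F(U,(1+h)\Xi)\le\E F(U,\Xi)+Chn^{3/2}.
\]
The resulting bound is $Ch^2n^{3/2}=C$.
\end{proof}

In the next two lemmata, $H$ is any number in $[\frac12\log n,n^{1/5}]$, and
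\begin{equation}\label{eq:par}
B=\frac{(1-\kappa)H}{\sqrt n},\qquad \eta=\frac{H}{\tau n},\qquad \Delta=\frac{8H^2}{\tau^2}\,e^{-H}.
\end{equation}

\begin{lemma}[Regular observations]\label{lem:reg}
For $t\in[\frac14,1]$ there is a set $\mathcal R_t$ with $\Prob(Y_t\notin\mathcal R_t)\le Cn^{-1/5}$ such that for all $y\in\mathcal R_t$ and all $\|\delta\|\le B/\sqrt t$:
\begin{enumerate}
\item[(i)] $\int\|u-y\|^2\dx\pi^t_{y+\delta}\le8n$;
\item[(ii)] $\TV\big(\pi^t_{y+\delta},\pi^{t(1+s)}_{y+\delta}\big)\le CsH\sqrt n$ for $0\le s\le1/(H\sqrt n)$;
\item[(iii)] $K_{t,t+\eta}(y+\delta,A)\le e^{(1-\kappa/4)H}K_{t,t+\eta}(y,A)+3/n$ for all Borel sets $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
After multiplying $f$, $y$ and $\delta$ by $\sqrt t$, it suffices to treat $t=1$, with $2n$ in (i) and with $\eta'=\eta/t\ge\eta$ in (iii). Abbreviate $\pi_y=\pi^1_y$, $\bar u=\bar u_1(y)$, $a=a(y)$ and $\Theta=|\|u-y\|^2-n|$. Let $\mathcal R_1$ consist of those $y$ with
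\begin{equation}\label{eq:reg}
\int e^{\Theta/\sqrt n}\dx\pi_y\le n\qquad\text{and}\qquad\Lambda_y(ha)\le n^{1/5}.
\end{equation}
The probability bound follows from \eqref{eq:G1}, Lemma~\ref{lem:thin} and Markov's inequality.

Fix $y\in\mathcal R_1$. Jensen's inequality gives $\|a\|^2\le n+\int\Theta\dx\pi_y\le2n$. Moreover, $\|u-y\|\le\sqrt n+\Theta/(2\sqrt n)$. Since $\Lambda_y\ge0$ and $B\le1$,
\begin{equation}\label{eq:g}
g:=\frac{\mathrm d\pi_{y+\delta}}{\mathrm d\pi_y}=e^{\langle\delta,u-\bar u\rangle-\Lambda_y(\delta)}\le e^{B\|u-\bar u\|}\le e^{3H+\Theta/(2\sqrt n)}.
\end{equation}
Together with \eqref{eq:reg} and $n\le e^{2H}$, this yields
\begin{equation}\label{eq:shell}
\int e^{\Theta/(2\sqrt n)}\dx\pi_{y+\delta}\le e^{5H}.
\end{equation}

(i) By \eqref{eq:shell} and Jensen's inequality, $\int\Theta\dx\pi_{y+\delta}\le10H\sqrt n\le n$.

(ii) We have $\pi^{1+s}_{y+\delta}\propto e^{\zeta}\pi_{y+\delta}$ with $\zeta=-\frac s2(\|u-y-\delta\|^2-n)$, and $|\zeta|\le s(\Theta+2H)$. As $2s\sqrt n\le1$, Jensen's inequality and \eqref{eq:shell} give $\int e^{|\zeta|}\dx\pi_{y+\delta}\le e^{12sH\sqrt n}$. The total variation distance is at most $\int|e^\zeta-1|\dx\pi_{y+\delta}\le e^{12sH\sqrt n}-1$.

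(iii) Let $S=\{\Theta\le14H\sqrt n,\ \langle a,u-\bar u\rangle\le\kappa n/4\}$. By \eqref{eq:shell}, the first condition fails with $\pi_{y+\delta}$-probability at most $e^{-2H}$. Where it holds, $g\le e^{10H}$. The second part of \eqref{eq:reg} therefore gives
\[
\pi_{y+\delta}(S^c)\le e^{-2H}+\exp\big(10H+n^{1/5}-\kappa n^{1/4}/4\big)\le2/n .
\]
On $S$ we have
\[
\|u-\bar u\|^2=\|u-y\|^2-\|a\|^2+2\langle a,u-\bar u\rangle\le(1+\kappa)n,
\]
so the first inequality in \eqref{eq:g} gives $g\le e^{(1-\kappa/2)H}$ on $S$.

Next, under $\mathcal N(\delta,\eta'I_n)$ the log-likelihood ratio with respect to $\mathcal N(0,\eta'I_n)$ has law $\mathcal N(\gamma^2/2,\gamma^2)$, where $\gamma^2=\|\delta\|^2/\eta'\le\tau H$. It exceeds $\kappa H/4$ with probability at most $\exp(-\kappa^2H/(128\tau))\le1/n$. Hence, with $A_u=(1+\eta')A-y-\eta'u$,
\begin{align*}
K_{1,1+\eta'}(y+\delta,A)&=\int\mathcal N(\delta,\eta'I_n)(A_u)\dx\pi_{y+\delta}\\
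&\le e^{\kappa H/4}\int_S\mathcal N(0,\eta'I_n)(A_u)\,g\dx\pi_y+\frac3n
\le e^{(1-\kappa/4)H}K_{1,1+\eta'}(y,A)+\frac3n.\qedhere
\end{align*}
\end{proof}

Part (iii) lets us pass from an average over one step of the process to a statement about all perturbations at once.

\begin{lemma}[From one step to all perturbations]\label{lem:step}
Let $t\in[\frac14,1]$ and let $\Phi,\Psi\colon\R^n\to\R^k$ be Borel maps with $\E\|\Phi(Y_{t+\eta})-\Psi(Y_t)\|^2\le\Delta$. Then there is a set $\mathcal G\subset\mathcal R_t$ with $\Prob(Y_t\notin\mathcal G)\le C\tau$ such that
\[
K_{t,t+\eta}\big(y+\delta,\{w:\|\Phi(w)-\Psi(y)\|>\tau\}\big)\le\tau^2
\quad\text{for all }y\in\mathcal G,\ \|\delta\|\le B/\sqrt t .
\]
\end{lemma}

\begin{proof}
Denote the set in braces by $A_y$. Then $\E K_{t,t+\eta}(Y_t,A_{Y_t})\le\Delta/\tau^2$. Let $\mathcal G$ consist of those $y\in\mathcal R_t$ with $K_{t,t+\eta}(y,A_y)\le\Delta/\tau^3$. Markov's inequality gives the probability bound. For $y\in\mathcal G$, Lemma~\ref{lem:reg}(iii) yields
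\[
K_{t,t+\eta}(y+\delta,A_y)\le8\tau^{-5}H^2e^{-\kappa H/4}+3/n\le\tau^2,
\]
because $H^2e^{-\kappa H/4}\le Ce^{-\kappa H/5}\le C\tau^{10}$.
\end{proof}

We will apply Lemma~\ref{lem:step} at a point of a grid ending at $t=1$. For $L\ge0$ with $LH/\sqrt n\le n^{-\kappa}$, put
\[
T=\frac{\tau}{\sqrt n\max\{H,L\}},\qquad J=\lfloor T/\eta\rfloor,\qquad t_j=1-(J-j)\eta\quad(0\le j\le J).
\]
Since $T/\eta\ge\tau^2\min\{n^{1/10},n^\kappa\}\ge1$, we have
\begin{equation}\label{eq:J}
\frac1J\le\frac{2\eta}{T}\le\frac{2H^2}{\tau^2}\cdot\frac{1+L}{\sqrt n}.
\end{equation}
Stability at any grid point implies stability at $t=1$. To see this, let $d\in\{\TV,\W\}$ and $\omega_t^d(y)=\sup_{\|\delta\|\le B}d(\pi^t_y,\pi^t_{y+\delta})$. For $t\in[1-T,1]$, Lemma~\ref{lem:reg}(ii) with $s=1/t-1\le2T$ shows that $|\omega_1^d-\omega_t^d|\le C\tau$ on $\mathcal R_t$. By \eqref{eq:G2}, the laws of $Y_t$ and $Y_1$ differ by at most $C\tau$ in total variation. As $\omega_1^d\le1$, it follows that
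\begin{equation}\label{eq:transfer}
\E\,\omega_1^d(Y_1)\le\E\,\omega_t^d(Y_t)+C\tau\qquad\text{for all }t\in[1-T,1].
\end{equation}

We first treat the posterior alone. At noise level $\sigma$, let
\[
V_\sigma(r)=\E_{y\sim P_Y}\Big[\sup_{\|\delta\|\le r}\TV\big(P_{X|Y=y},P_{X|Y=y+\delta}\big)\Big].
\]

\begin{theorem}[Robustness of every posterior]\label{thm:post}
For every prior and every forward operator,
\[
\text{(a)}\quad \sup_{\sigma>0}V_\sigma\Big((1-\kappa)\frac{\sigma\log n}{2\sqrt n}\Big)\le Cn^{-\kappa/300},\qquad
\text{(b)}\quad \int_1^2V_\sigma\Big((1-\kappa)\frac{\sigma\log n}{\sqrt n}\Big)\dx\sigma\le Cn^{-\kappa/300}.
\]
\end{theorem}

\begin{proof}
Take $H=\frac12\log n$ for (a) and $H=\log n$ for (b). Let $M(t)=\E\|U-\bar u_t(Y_t)\|^2$, which is at most $\E\|U-Y_t\|^2=n/t$. By orthogonality,
\[
\E\|\bar u_{t+\eta}(Y_{t+\eta})-\bar u_t(Y_t)\|^2=M(t)-M(t+\eta).
\]
Call $t\in[\frac14,1]$ \emph{good} if this is at most $n\Delta$. For good $t$, apply Lemma~\ref{lem:step} to $\Phi=\bar u_{t+\eta}/\sqrt n$ and $\Psi=\bar u_t/\sqrt n$. Let $y\in\mathcal G$ and $\|\delta\|\le B/\sqrt t$. By \eqref{eq:mix}, $\Psi(y+\delta)$ is the mean of $\Phi$ under $K_{t,t+\eta}(y+\delta,\cdot)$. Jensen's inequality and Lemma~\ref{lem:reg}(i) give
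\[
\int\|\Phi(w)-\Psi(y)\|^2K_{t,t+\eta}(y+\delta,\mathrm dw)\le\frac1n\int\|u-\bar u_t(y)\|^2\dx\pi^t_{y+\delta}\le32 .
\]
Splitting according to whether $\|\Phi(w)-\Psi(y)\|>\tau$ and using the Cauchy--Schwarz inequality, we obtain $\|\Psi(y+\delta)-\Psi(y)\|\le\tau+\sqrt{32}\,\tau\le7\tau$. The posteriors form an exponential family, so
\[
\mathrm{KL}(\pi^t_y,\pi^t_{y+\delta})+\mathrm{KL}(\pi^t_{y+\delta},\pi^t_y)=t\langle\delta,\bar u_t(y+\delta)-\bar u_t(y)\rangle\le7\tau H .
\]
By Pinsker's inequality, every good $t$ satisfies
\begin{equation}\label{eq:good}
V_{1/\sqrt t}\big(B/\sqrt t\big)\le C\sqrt{\tau H}\le Cn^{-\kappa/300}.
\end{equation}

(a) By scaling $f$, we may assume $\sigma=1$. Use the grid with $L=0$. The differences $M(t_j)-M(t_{j+1})$ sum to at most $2n$, and $2/J\le\Delta$ by \eqref{eq:J}. Hence some $t_j$ is good. Now combine \eqref{eq:good} and \eqref{eq:transfer}.

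(b) Here $n\Delta=8H^2/\tau^2$, while
\[
\int_{1/4}^1\big(M(t)-M(t+\eta)\big)\dx t\le\eta M(\tfrac14)\le4H/\tau .
\]
So the values of $t$ that are not good have measure at most $\tau$. Integrate \eqref{eq:good} and substitute $\sigma=t^{-1/2}$.
\end{proof}

We now come to the guarantee for generators. The main step replaces the posterior mean by the conditional expectation of the generator's squared error. This is a martingale whose squared increments have expected sum at most $\varepsilon$. The generator is only required to be accurate at the given noise level.

\begin{theorem}[Pointwise guarantee on a ball]\label{thm:upper}
Let the prior and the forward operator be arbitrary, and let $G$ satisfy \eqref{eq:A} with $0<\varepsilon\le1$. Define $H$ and $R$ by \eqref{eq:R}, and assume $H\le n^{1/5}$ and $LR\le n^{-\kappa}$. Then
\[
\E_{y\sim P_Y}\Big[\sup_{\|\tilde y-y\|\le(1-\kappa)R}\W\big(P_{X|Y=\tilde y},G(\tilde y,\cdot)_\#P_Z\big)\Big]\le3\sqrt\varepsilon+Cn^{-\kappa/300}.
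\]
\end{theorem}

\begin{proof}
Dividing the observations by $\sigma$ replaces $L$ by $\sigma L$, so we may assume $\sigma=1$. Then $(1-\kappa)R=B$. Let $D(y)=\W(\pi^1_y,Q_y)$. For $\|\delta\|\le B$,
\[
D(y+\delta)\le D(y)+\omega_1^{\W}(y)+LB .
\]
Since $\E D(Y_1)\le\sqrt\varepsilon$ and $LB\le n^{-\kappa}$, it suffices to show that
\begin{equation}\label{eq:goal}
\E\,\omega_1^{\W}(Y_1)\le2\sqrt\varepsilon+Cn^{-\kappa/300}.
\end{equation}
If $\varepsilon(1+L)\ge1$, this follows from Theorem~\ref{thm:post}(a). Assume from now on that $\varepsilon(1+L)<1$, so that $e^{-H}=\varepsilon(1+L)/\sqrt n$.

For $t\le1$, define $\Psi_t(y)=\int D(w)^2K_{t,1}(y,\mathrm dw)\in[0,1]$. Then $\Psi_t(Y_t)$ is a martingale with mean at most $\varepsilon$, and
\[
\sum_{j=0}^{J-1}\E\big(\Psi_{t_{j+1}}(Y_{t_{j+1}})-\Psi_{t_j}(Y_{t_j})\big)^2\le\E D(Y_1)^4\le\varepsilon .
\]
By \eqref{eq:J}, some summand is at most $\varepsilon/J\le\Delta$. Fix the corresponding $t=t_j$ and apply Lemma~\ref{lem:step} to $\Psi_{t+\eta}$ and $\Psi_t$. Let $y\in\mathcal G$ and $\|\delta\|\le B$. By \eqref{eq:mix},
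\begin{equation}\label{eq:psi}
\Psi_t(y+\delta)=\int\Psi_{t+\eta}(w)\,K_{t,t+\eta}(y+\delta,\mathrm dw)\le\Psi_t(y)+2\tau .
\end{equation}

Consider the averaged generator $\bar Q_v=\int Q_w\,K_{t,1}(v,\mathrm dw)$. By \eqref{eq:mix} and the convexity of $\W$,
\begin{equation}\label{eq:avg}
\W(\pi^t_v,\bar Q_v)\le\int D(w)\,K_{t,1}(v,\mathrm dw)\le\sqrt{\Psi_t(v)}\qquad\text{for every }v\in\R^n .
\end{equation}
Couple $K_{t,1}(y,\cdot)$ and $K_{t,1}(y+\delta,\cdot)$ by using the same $\Xi$ in \eqref{eq:K}. By Lemma~\ref{lem:reg}(i), the two points have expected distance at most $B+2T\sqrt{8n}$. Consequently,
\begin{equation}\label{eq:lip}
\W(\bar Q_y,\bar Q_{y+\delta})\le LB+6LT\sqrt n\le7\tau .
\end{equation}
Combining \eqref{eq:psi}, \eqref{eq:avg} and \eqref{eq:lip} gives $\omega_t^{\W}(y)\le2\sqrt{\Psi_t(y)}+C\sqrt\tau$ on $\mathcal G$. Hence $\E\,\omega_t^{\W}(Y_t)\le2\sqrt\varepsilon+C\sqrt\tau$, and \eqref{eq:transfer} yields \eqref{eq:goal}.
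\end{proof}

Inequality \eqref{eq:goal} concerns the inverse problem alone. Thus the existence of an accurate Lipschitz generator forces the exact posterior to be stable on a larger ball.

\begin{remark}
Some bound on $LR$ is necessary. Let $X=0\in\R$ and
\[
G(y,z)=\max\Big\{0,\ 1-L\dist\Big(y,\ v+\tfrac{12}{L\sqrt n}\mathbb Z^n\Big)\Big\}.
\]
Every $y$ is within $6/L$ of a point with error one. A ball of radius $\sqrt n$ has volume at most $(2\pi e)^{n/2}$. Averaging over the shift $v$ therefore shows that, for some $v$, the $W_1$ loss is at most $(\sqrt{2\pi e}/12)^n\le e^{-n}$.
\end{remark}

\section{Sharpness of the Radius}\label{sec:lower}

Our examples satisfy the stronger form of \eqref{eq:A}: the Lipschitz bound holds for each latent value, and the loss is measured in $W_1$. The prior is a flat background with a small total mass on scattered atoms. At a typical observation, the background dominates the posterior. However, there is an atom whose posterior odds are about $e^{-H}$, and moving towards it multiplies these odds at the exponential rate $\sqrt n/\sigma$.

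\begin{theorem}[Failure just beyond the radius]\label{thm:lower}
Let $0<\varepsilon\le1$ and $0\le\sigma L\le\sqrt n$. Define $H$ and $R$ by \eqref{eq:R}, and assume $H\le\kappa n/10$. There are a compactly supported prior, a linear forward operator and a generator $G$ such that every $G(\cdot,z)$ is $L$-Lipschitz,
\[
\E_{y\sim P_Y}\big[W_1(P_{X|Y=y},Q_y)\big]\le\varepsilon,
\]
and the following holds. With probability at least $1-\tau$ over $y\sim P_Y$, there is a point $\tilde y$ with $\|\tilde y-y\|\le(1+\kappa)R$ and $p_Y(\tilde y)\ge p_Y(y)$ such that
\[
\W(P_{X|Y=y},P_{X|Y=\tilde y})\ge1-\tau,\qquad \W(P_{X|Y=\tilde y},Q_{\tilde y})\ge1-\tau-2LR .
\]
If $n^{-1/2}\le\sigma L\le1$, the forward operator can be taken to be a multiple of the identity and $G$ to be linear.
\end{theorem}

\begin{proof}
By scaling, let $\sigma=1$.

\emph{Step 1: the atoms.} Let $\phi$ be the standard Gaussian density on $\R^n$, and set
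\[
b=(2\pi e)^{n/2},\qquad w(z)=b\,\phi(z)=e^{(n-\|z\|^2)/2},\qquad \theta=e^{-(1+\kappa/8)H},\qquad\alpha=\theta\sqrt n .
\]
By \eqref{eq:R},
\begin{equation}\label{eq:alpha}
\alpha=e^{-\kappa H/8}\min\{1,\varepsilon(1+L)\}\le\tau^6 .
\end{equation}
Let $\Pi$ be a Poisson process on $\R^n$ with intensity $\alpha/b$. We write $\mathbf P$ and $\mathbf E$ for probability and expectation over $\Pi$, and put $\rho(y)=\dist(y,\Pi)$. For $\psi\ge0$, Campbell's formula reads
\begin{equation}\label{eq:campbell}
\mathbf E\sum_{p\in\Pi}w(y-p)\,\psi(y-p)=\alpha\,\E\psi(\Xi).
\end{equation}
Define the radii
\[
r_0=\sqrt n-\frac{\kappa H}{2\sqrt n},\qquad r_1=\sqrt n+\frac{(1+\kappa/2)H}{\sqrt n},\qquad\text{so that}\quad r_1-r_0=(1+\kappa)R .
\]
By Stirling's formula, a ball of radius $\sqrt n$ has volume between $cb/\sqrt n$ and $b/\sqrt n$. Put $s=(1+\kappa/2)H$ and note that $s^2/(2n)\le\kappa H/8$. The mean number of points of $\Pi$ in a ball of radius $r_1$ is then at least
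\[
c\theta(1+s/n)^n\ge c\theta e^{s-s^2/(2n)}\ge ce^{\kappa H/4}\ge cn^{\kappa/8}.
\]
Hence, for each $y$,
\begin{equation}\label{eq:rho}
\mathbf P(\rho(y)<\sqrt n)\le\theta,\qquad\mathbf P(\rho(y)>r_1)\le1/n .
\end{equation}

\emph{Step 2: the inverse problems.} Let $\Gamma$ be a large cube. In this proof, $o(\cdot)$ refers to its side length tending to infinity, with all other parameters fixed. Let $U$ have the law $\mu/|\mu|$, where
\[
\mu=\mathrm{Leb}|_\Gamma+b\sum_{p\in\Pi\cap\Gamma}\delta_p
\]
has total mass $|\mu|\ge|\Gamma|$. Let $\ell=\mathbf 1\{U\in\Pi\}$ and $Y=U+\Xi$. With $q=\mathbf 1_\Gamma*\phi\le1$ and $\Omega_\Gamma(y)=\sum_{p\in\Pi\cap\Gamma}w(y-p)$, we have
\begin{equation}\label{eq:lambda}
p_Y=\frac{q+\Omega_\Gamma}{|\mu|},\qquad\lambda(y):=\Prob(\ell=1|Y=y)=\frac{\Omega_\Gamma(y)}{q(y)+\Omega_\Gamma(y)} .
\end{equation}
We consider two models, in both of which $f(X)=U$.
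\begin{itemize}
\item Model I: $X=(\gamma U,\ell)\in\R^{n+1}$ for a small $\gamma>0$, and $f(x)=(x_1,\dots,x_n)/\gamma$.
\item Model II: $X=U/\sqrt n$ and $f(x)=\sqrt n\,x$. This is denoising, with distances measured as root mean square errors per coordinate.
\end{itemize}
Let $\varphi(x)=\min\{1,|1-x_{n+1}|\}$ in Model I, and $\varphi(x)=\min\{1,\rho(\sqrt n\,x)/\sqrt n\}$ in Model II. In both cases $\varphi$ is $1$-Lipschitz, takes values in $[0,1]$, and satisfies $\varphi(X)=0$ whenever $\ell=1$. We have $\mathbf E\,\Prob(\ell=1)\le\alpha$ and $\|q-\mathbf 1_\Gamma\|_{L^1}=o(|\Gamma|)$. Thus \eqref{eq:rho} gives
\begin{equation}\label{eq:two}
\mathbf E\,\E[1-\varphi(X)]\le2\alpha,\qquad
\mathbf E\,\Prob\big(\dist(Y,\Pi\cap\Gamma)>r_1\big)\le\alpha+1/n+o(1).
\end{equation}

\emph{Step 3: the generator in Model I.} Let $\Omega(y)=\sum_{p\in\Pi}w(y-p)$. Let $\Omega_{\rm far}$ be the part of $\Omega(0)$ that comes from points with $\|p\|\ge\sqrt n$, and let $\bar\Omega=\mathbf E\,\Omega_{\rm far}\le\alpha$. For $Z$ uniform on $[0,1]$, define $G(y,z)=(0,g(y,z))$ by
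\[
g(y,z)=\max\Big\{\min\big\{1,L(\sqrt n-\rho(y))\big\},\ \mathbf 1\Big\{z\le\frac{\bar\Omega}{1+\bar\Omega}\Big\}\Big\}\in[0,1].
\]
This is $L$-Lipschitz in $y$. The first $n$ coordinates contribute at most $\gamma\sup_{u\in\Gamma}\|u\|$ to the loss. We choose $\gamma$, depending on $\Gamma$, to make this $o(1)$.

For the last coordinate, let $\nu_y$ be the law of $g(y,Z)$ and put
\[
F_y(q,\Omega)=\sup_{\mathrm{Lip}(\psi)\le1}\Big\{q\,\psi(0)+\Omega\,\psi(1)-(q+\Omega)\int\psi\dx\nu_y\Big\}.
\]
By duality, the loss in this coordinate is $|\mu|^{-1}\int F_y(q(y),\Omega_\Gamma(y))\dx y$. The function $F_y$ is $1$-Lipschitz in each argument and $F_y(0,0)=0$. By \eqref{eq:campbell},
\[
\mathbf E\|\Omega_\Gamma-\mathbf 1_\Gamma\Omega\|_{L^1}=\alpha\|q-\mathbf 1_\Gamma\|_{L^1}=o(|\Gamma|).
\]
Stationarity of $\Pi$ now bounds the mean loss by $\mathbf EF+o(1)$, where $F=F_0(1,\Omega(0))$. With the convention $1/0=\infty$, there are three cases:
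\begin{itemize}
\item If $\rho(0)\ge\sqrt n$, then $F=|\Omega_{\rm far}-\bar\Omega|/(1+\bar\Omega)$.
\item If $\rho(0)<\sqrt n-1/L$, then $\nu_0=\delta_1$ and $F=1$.
\item Otherwise, $F\le1+\Omega_{\rm far}+\sum_{\sqrt n-1/L\le\|p\|<\sqrt n}w(p)$.
\end{itemize}
The variable $\Omega_{\rm far}$ is independent of the event $\{\rho(0)<\sqrt n\}$, and the density of $\|\Xi\|$ is bounded by an absolute constant. By \eqref{eq:campbell} and \eqref{eq:rho}, the last two cases contribute at most $2\theta+C\alpha/(1+L)$ to $\mathbf EF$.

For the first case, split $\Omega_{\rm far}$ according to the size of $w(p)$, and use that the density of $\|\Xi\|^2$ is at most $C/\sqrt n$. The sum of the terms with $\theta<w(p)\le1$ has mean
\[
\alpha\,\Prob\big(0\le\|\Xi\|^2-n<2\log(1/\theta)\big)\le C\theta H .
\]
The sum of the terms with $w(p)\le\theta$ has variance
\[
\alpha\,\E\big[w(\Xi)\mathbf 1\{w(\Xi)\le\theta\}\big]\le\frac{C\alpha}{\sqrt n}\int_{2\log(1/\theta)}^\infty e^{-v/2}\dx v\le C\theta^2 .
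\]
Hence $\mathbf E|\Omega_{\rm far}-\bar\Omega|\le C\theta H$. Since $1+L\le2\sqrt n$, \eqref{eq:alpha} shows that the mean loss is at most
\begin{equation}\label{eq:loss}
\frac{CH\alpha}{1+L}+o(1)\le CHe^{-\kappa H/8}\varepsilon+o(1)\le C\tau^5\varepsilon+o(1).
\end{equation}

\emph{Step 4: the generator in Model II.} Suppose $n^{-1/2}\le L\le1$. Let $G(y,z)=(y+z)/\sqrt n$ with $Z\sim\mathcal N(0,I_n)$. For any point $x_0$, duality gives $W_1(\nu,\nu')\le\int\|x-x_0\|\dx|\nu-\nu'|(x)$. We use $x_0=y/\sqrt n$. As measures in $u$,
\[
|\mu|\,p_Y(y)\,\big|P_{U|Y=y}-\mathcal N(y,I_n)\big|\le\big(|\mathbf 1_\Gamma(u)-q(y)|+\Omega_\Gamma(y)\big)\phi(y-u)\dx u+\sum_{p\in\Pi\cap\Gamma}w(y-p)\,\delta_p .
\]
Multiply by $\|u-y\|/(\sqrt n\,|\Gamma|)$ and integrate in $u$ and $y$. The term with $|\mathbf 1_\Gamma(u)-q(y)|$ gives $o(1)$, and each of the other two has mean at most $\alpha$. So the mean loss is at most $2\alpha+o(1)$, and \eqref{eq:loss} holds again.

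\emph{Step 5: the perturbation.} In either model, take $\Gamma$ so large that the $o(1)$ terms are dominated by the other terms. Fix a realization of $\Pi$ for which the loss and the two quantities in \eqref{eq:two} are each at most four times their mean. The loss is then at most $\tau^4\varepsilon$. By Markov's inequality and \eqref{eq:alpha}, with probability at least $1-\tau$ the observation $y$ satisfies
\[
\int\varphi\dx P_{X|Y=y}\ge1-\tau^2,\qquad W_1(P_{X|Y=y},Q_y)\le\tau^2,\qquad\dist(y,\Pi\cap\Gamma)\le r_1 .
\]
The first inequality implies $\lambda(y)\le\frac12$, so $p_Y(y)\le2/|\mu|$ by \eqref{eq:lambda}.

Move $y$ by at most $r_1-r_0$ to a point $\tilde y$ within distance $r_0$ of an atom. Since $n-r_0^2\ge\kappa H/2$,
\[
\Omega_\Gamma(\tilde y)\ge e^{\kappa H/4}\ge n^{\kappa/8}.
\]
By \eqref{eq:lambda}, we get $p_Y(\tilde y)\ge2p_Y(y)$ and $\int\varphi\dx P_{X|Y=\tilde y}\le1-\lambda(\tilde y)\le\tau^2$. Testing with $\varphi$ gives $\W(P_{X|Y=y},P_{X|Y=\tilde y})\ge1-2\tau^2$. Finally, the triangle inequality yields
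\[
\W(P_{X|Y=\tilde y},Q_{\tilde y})\ge1-3\tau^2-L\|\tilde y-y\|\ge1-\tau-2LR.\qedhere
\]
\end{proof}

\begin{remark}
The atoms are not essential. Convolve the prior and the output of $G$ with the uniform distribution on a small ball. As its radius tends to zero, the evidence and the posteriors converge locally uniformly in $y$, and the loss converges. The estimates in Step 5 have room to spare. So Theorem~\ref{thm:lower} also holds with absolutely continuous measures, as assumed by \citet{ahs}.
\end{remark}

\begin{remark}
No other choice of a regular generator repairs these examples, since the posterior itself changes. Any generator with Lipschitz constant $L'$ has error at least $(1-\tau)/2-L'R$ at $y$ or at $\tilde y$. Moreover, the choice $L=0$ and $H=\kappa n/10$ gives a loss of at most $e^{-cn}$, together with an almost maximal error at observations of at least typical evidence. A guarantee at all such observations therefore requires an exponentially small loss, as the rate $\varepsilon^{1/(n+1)}$ does.
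\end{remark}

The constants in Theorem~\ref{thm:post} are optimal as well.

\begin{corollary}\label{cor:post}
Let $f$ be the identity on $\R^n$.
\begin{enumerate}
\item[(a)] For every $\sigma>0$, there is a prior with $V_\sigma\big((1+\kappa)\frac{\sigma\log n}{2\sqrt n}\big)\ge1-2\tau$.
\item[(b)] There is a single prior with $V_\sigma\big((1+\kappa)\frac{\sigma\log n}{\sqrt n}\big)\ge1-\tau$ for all $\sigma\in[1,2]$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use Model II with $\varepsilon=\sigma L=1$ and rescale $X$, which does not affect total variation. Part (b) is proved in Appendix~\ref{app:levels}.
\end{proof}

\section{Conditional Generative Models}\label{sec:models}

The second condition in \eqref{eq:A} follows from each of the usual accuracy criteria. The first condition has to be ensured separately, but it only concerns the generated distributions.

\subsection{Conditional Wasserstein GANs}
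With an optimal critic, the population loss is the averaged $W_1$ distance. Since $\W^2\le W_1$, both Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower} apply with $\varepsilon$ a bound on this loss.

\subsection{Conditional Normalizing Flows and Variational Autoencoders}
Up to an additive constant, these models minimize the averaged forward Kullback--Leibler divergence or an upper bound on it. Pinsker's inequality gives $\W^2\le\TV^2\le\mathrm{KL}/2$. So Theorem~\ref{thm:upper} applies whenever $\E_{y\sim P_Y}[\mathrm{KL}(P_{X|Y=y},Q_y)]\le2\varepsilon$. This is a guarantee in terms of the KL loss, which \citet{ahs} asked for, and it needs no bounded support. The square root in Pinsker's inequality does not reduce the radius.

\subsection{Conditional Diffusion Models}
Error estimates for these models are usually stated in KL or in $W_2$. The first case was just covered, and the second follows from $\W^2\le W_2^2$.

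\section{Conclusion}

We determined the radius around a typical observation on which an average loss implies pointwise accuracy, including its leading constant. The guarantee holds for all priors and forward operators, and linear examples show that it cannot be improved. When $\varepsilon(1+\sigma L)\le1$, dividing the loss by $e$ adds only $\sigma/\sqrt n$ to $R$.

The results are asymptotic, and the exponents in the error terms have not been optimized. Sharpness was shown for the $W_1$ loss and for \eqref{eq:A}, but not for the KL loss. Finally, the examples exist for $H$ up to a multiple of $n$, while the guarantee was proved for $H\le n^{1/5}$. Whether \eqref{eq:R} remains the threshold for all $H=o(n)$ is open.

\appendix
\section{Example for an Interval of Noise Levels}\label{app:levels}

We prove Corollary~\ref{cor:post}(b) by superposing about $\sqrt n$ dilated copies of the atoms. Take $\Pi$, $b$, $r_0$ and $r_1$ from Step 1 in the proof of Theorem~\ref{thm:lower}, with $H=\log n$. Then $\alpha=n^{-1/2-\kappa/8}$. Let $N=\lceil\sqrt n\rceil$, and for $0\le k<N$ put $\sigma_k=2^{k/N}$ and $\Pi_k=(\sigma_k\Pi)\cap\Gamma$. Let the prior be proportional to
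\[
\mathrm{Leb}|_\Gamma+\sum_{k=0}^{N-1}b\,\sigma_k^n\sum_{p\in\Pi_k}\delta_p .
\]
The mean prior probability of the atoms is at most $N\alpha\le2n^{-\kappa/8}$. Let $\Gamma'$ be the set of $y\in\Gamma$ with $\dist(y,\Pi_k)\le\sigma_kr_1$ for all $k$. By \eqref{eq:rho},
\[
\mathbf E\,|\Gamma\setminus\Gamma'|/|\Gamma|\le N/n+o(1).
\]
Choose a large cube and a realization for which both quantities are at most three times their mean. Then, for all $\sigma\in[1,2]$, both $\Prob(X\text{ is an atom})$ and $\Prob(Y\notin\Gamma')$ are at most $Cn^{-\kappa/8}$.

Given $\sigma\in[1,2]$, write $\sigma=\sigma_ke^{s}$ with $0\le s\le n^{-1/2}$. Any $y\in\Gamma'$ can be moved by at most
\[
\sigma_k(r_1-r_0)\le(1+\kappa)\frac{\sigma\log n}{\sqrt n}
\]
to a point $\tilde y$ within distance $\sigma_kr_0$ of an atom in $\Pi_k$. At $\tilde y$, the logarithm of the posterior odds of this atom against the background is at least
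\[
\frac n2-ns-\frac12e^{-2s}r_0^2\ \ge\ \frac n2\big(1-2s-e^{-2s}\big)+e^{-2s}\frac{\kappa H}{4}\ \ge\ -1+\frac{\kappa H}{5}.
\]
Here we used $r_0^2\le n-\kappa H/2$ and $e^{-2s}\le1-2s+2s^2$. So the atoms have posterior probability at least $1-Cn^{-\kappa/5}$ at $\tilde y$. At $y\sim P_Y$, their posterior probability has mean at most $Cn^{-\kappa/8}$. Therefore
\[
V_\sigma\Big((1+\kappa)\frac{\sigma\log n}{\sqrt n}\Big)\ge1-Cn^{-\kappa/8}\ge1-\tau,
\]
which completes the proof. \hfill$\square$

\end{document}
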